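# Sharp thresholds for the sub-Gaussianity of the Pitman–Yor process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mass that a Dirichlet process with concentration $\theta$ gives to a set is a Beta variable. Marchal and Arbel (2017) proved that $1/(4(\theta+1))$, its variance in the symmetric case, is always a proxy variance. We determine how far this extends to the Pitman–Yor process with discount $\alpha\in(0,1)$. The symmetric variance $(1-\alpha)/(4(\theta+1))$ is a proxy variance for all sets and all $\theta>-\alpha$ if and only if $\alpha\le(7-3\sqrt5)/2$. For every $\alpha$, we find the least $C(\alpha)$ such that $C(\alpha)/(\theta+1)$ has this property. This constant equals $0.2036\ldots$ for all $\alpha\ge0.2846\ldots$, although the rescaled variances vanish as $\alpha\to1$. We also find all parameters for which the mass of a set is strictly sub-Gaussian. As a by-product, we obtain the best constant in Pinsker's inequality for Rényi divergences of order greater than one, which answers a question of Gilardoni.

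## 1 Introduction

Sharp sub-Gaussian constants are known for only a few families of distributions. The Bernoulli case goes back to Kearns and Saul (1998). The Beta case, which Elder (2016) needed for Bayesian adaptive data analysis, was settled by Marchal and Arbel (2017). Beta laws are the marginals of the Dirichlet process. This note is about the marginals of its two-parameter extension, the Pitman–Yor process (Pitman and Yor, 1997). They include Lamperti's generalized arcsine laws and the occupation times of skew Bessel bridges (James et al., 2008).

**Definition 1.** A number $\sigma^2$ is a *proxy variance* of an integrable random variable $X$ if
$$\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}\quad\text{for all }\lambda\in\mathbb R.$$
The least one is written $\sigma^2_{\rm opt}(X)$. It is at least $\operatorname{Var}X$, and $X$ is *strictly sub-Gaussian* in case of equality.

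Marchal and Arbel (2017) compute $\sigma^2_{\rm opt}$ for $\mathrm{Beta}(\theta\mu,\theta(1-\mu))$ and establish two facts. First, this law is strictly sub-Gaussian exactly when $\mu=1/2$. Second, as Elder had conjectured, its variance at $\mu=1/2$ is a proxy variance for every $\mu$. Neither fact can be improved within the Beta family.

A discount $\alpha$ multiplies all these variances by $1-\alpha$, so one may hope to improve the bound $1/(4(\theta+1))$ by the same factor. We show that this is possible for all $\theta$ and $\mu$ exactly when $\alpha\le0.1458\ldots$, and that no discount brings the constant $1/4$ below $0.2036\ldots$. The first fact lasts longer: it holds for all $\theta$ exactly when $\alpha\le0.6972\ldots$.

The idea of bounding a cumulant generating function by its large deviation limit was used for the Dirichlet process by Perrault et al. (2024). With Pinsker's inequality, their bound gives the proxy variance $1/(4\theta)$. We need a bound that covers positive discounts and has the exact variance at every $\theta$, and we obtain one by a different method. The large deviations of the Pitman–Yor process as $\theta\to\infty$ are due to Feng (2007). We include a short proof of the lower estimate that we use.

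Marchal and Arbel (2017) also ask what functional inequalities can contribute to such problems. The relevant one here is Pinsker's inequality for the Rényi divergence $D_\rho$ of order $\rho=1/(1-\alpha)$,
$$D_\rho(P\|Q)\ge2\rho\,\|P-Q\|_{\rm TV}^2,\qquad \|P-Q\|_{\rm TV}=\sup_S|P(S)-Q(S)|.\tag{1}$$
Gilardoni (2006, Corollary 6 and the second remark after it) proved (1) for $\rho<1$, showed that it fails for $\rho>(5+3\sqrt5)/10$, and left the orders between $1$ and this value open. The minimum of $D_\rho$ at a given total variation distance has since been studied by Sason (2015), Grosse et al. (2025) and Wienecke et al. (2026). In particular, Grosse et al. identify it for distances of at least $1/\rho$. We know of no earlier answer to Gilardoni's question.

Section 2.1 states the two main theorems. Section 2.2 treats strict sub-Gaussianity by comparing moments, and Section 2.3 computes the best constant. Section 3 covers bounded means, counterexamples at fixed $\theta$, and Pinsker's inequality.

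## 2 Proxy variance for Pitman–Yor marginals

### 2.1 Notations and main results

Throughout, $0<\alpha<1$, $\theta>-\alpha$, $0<\mu<1$, and
$$\beta=1-\alpha,\qquad\rho=1/\beta,\qquad t=\theta+1,\qquad(t)_n=t(t+1)\cdots(t+n-1).$$
Let $V_j\sim\mathrm{Beta}(\beta,\theta+j\alpha)$ be independent and put $W_j=V_j\prod_{i<j}(1-V_i)$. The Pitman–Yor process with diffuse base measure $P_0$ is $\tilde P=\sum_jW_j\delta_{Z_j}$, where the $Z_j$ are i.i.d. from $P_0$ and independent of the weights. A set of $P_0$-measure $\mu$ receives the mass
$$X_{\theta,\mu}=\sum_{j\ge1}W_j\xi_j,\qquad\xi_j\text{ i.i.d. Bernoulli}(\mu).$$
It has mean $\mu$ and variance $\beta\mu(1-\mu)/t$, and $1-X_{\theta,\mu}$ has the law of $X_{\theta,1-\mu}$. We study
$$C(\alpha)=\sup_{\theta>-\alpha,\ 0<\mu<1}(\theta+1)\,\sigma^2_{\rm opt}(X_{\theta,\mu}).$$
The corresponding constant for $\alpha=0$ is $1/4$, by Marchal and Arbel (2017).

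Write the binary Rényi divergence as
$$D(\mu\|q)=\frac1{\rho-1}\ln\left(\mu^\rho q^{1-\rho}+(1-\mu)^\rho(1-q)^{1-\rho}\right),$$
and define, for $\tau>0$,
$$w_\tau=\frac{\sinh\alpha\tau}{\alpha\sinh\tau},\qquad\mu_\tau=\frac{w_\tau-e^{-\beta\tau}}{2\sinh\beta\tau},\qquad q_\tau=\frac{e^{\beta\tau}-1/w_\tau}{2\sinh\beta\tau}.\tag{2}$$
Let $\alpha_1=(7-3\sqrt5)/2=0.1458\ldots$. Let $\alpha_2=0.2846\ldots$ be the only zero in $(0,1)$ of the convex function $1-\alpha+2\alpha\ln\alpha$, and set $C_\infty=\alpha_2(1-\alpha_2)=0.2036\ldots$.

**Theorem 1 (Best constant).**

1. *If $0<\alpha\le\alpha_1$, then $C(\alpha)=(1-\alpha)/4$.*
2. *If $\alpha_1<\alpha<\alpha_2$, then the equation*
$$q_\tau(1-q_\tau)-\alpha\mu_\tau(1-\mu_\tau)=\frac{(q_\tau-\mu_\tau)^2}{2D(\mu_\tau\|q_\tau)}\tag{3}$$
*has a unique solution $\tau>0$, and $C(\alpha)$ is the common value of its two sides. Moreover, $C(\alpha)>\max\{(1-\alpha)/4,\,C_\infty\}$.*
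3. *If $\alpha_2\le\alpha<1$, then $C(\alpha)=C_\infty>(1-\alpha)/4$.*

*In particular, $\frac{1-\alpha}{4(\theta+1)}$ is a proxy variance of $X_{\theta,\mu}$ for all $\theta$ and $\mu$ if and only if $\alpha\le\alpha_1$.*

The extremal examples differ in the three ranges. They are sets of base measure $1/2$ in the first, sets of base measure $\mu_\tau\in(0,1/2)$ in the second, and sets of vanishing base measure in the third. In the last two ranges we let $\theta\to\infty$.

**Theorem 2 (Strict sub-Gaussianity).** *The variable $X_{\theta,\mu}$ is strictly sub-Gaussian if and only if $\mu=1/2$ and*
$$\alpha(2-\alpha)(\theta+1)\le3(1-\alpha)(\theta+2).\tag{4}$$

**Corollary 1.** *The variable $X_{\theta,1/2}$ is strictly sub-Gaussian for every $\theta>-\alpha$ if and only if $\alpha\le(5-\sqrt{13})/2$.*

Both proofs start from a recursion for the moments $m_n$ of $Y=X_{\theta,\mu}-\mu$. Let $\eta=\xi_1-\mu$ and, for $z>1-\mu$,
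$$A(z)=\mathbb E(z-\eta)^\alpha,\quad B(z)=\mathbb E(z-\eta)^{-\beta},\quad G=\frac BA,\quad\Sigma(z)=z-\frac1{G(z)}.$$
Note that $A'=\alpha GA$. We use the generalized Cifarelli–Regazzini identity (James et al., 2008, equation (15)), which states that $\mathbb E(z-Y)^{-\theta}=A(z)^{-\theta/\alpha}$ for $\theta>0$.

**Lemma 1.** *For all $\theta>-\alpha$ and $z>1-\mu$,*
$$\mathbb E(z-Y)^{-\theta}=A^{-\theta/\alpha},\qquad\mathbb E(z-Y)^{-t}=GA^{-\theta/\alpha}.\tag{5}$$
*There is a finite positive measure $\omega$ on $[-\mu,1-\mu]$ such that $\Sigma(z)=\int\frac{\omega(dx)}{z-x}$. Its moments $\omega_j$ satisfy*
$$\frac{(t)_n}{n!}\,m_{n+1}=\sum_{i+j=n-1}\omega_j\frac{(t)_i}{i!}\,m_i,\qquad n\ge0.\tag{6}$$

*Proof.* Stick-breaking gives $Y=V_1\eta+(1-V_1)Y'$. Here $V_1,\eta,Y'$ are independent, and $Y'$ is the analogue of $Y$ with parameter $\theta+\alpha>0$. For $a,b>0$, the Beta integral gives
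$$\mathbb E(V_1a+(1-V_1)b)^{-t}=a^{-\beta}b^{-\theta-\alpha}.$$
Taking $a=z-\eta$ and $b=z-Y'$ yields the second identity in (5). The two sides of the first identity therefore have the same derivative. Their difference is $O(z^{-t})$ at infinity, so they agree.

At $\theta=0$, (5) says that $G$ is the Cauchy transform of a centered law on $[-\mu,1-\mu]$. Let $T$ be multiplication by the variable on $L^2$ of this law. The Schur complement formula gives $1/G(z)=z-\int\omega(dx)/(z-x)$, where $\omega$ is the spectral measure, at the vector $T1$, of the compression of $T$ to $1^\perp$.

Finally, (5) gives $\mathbb E[Y(z-Y)^{-t}]=\Sigma(z)\,\mathbb E(z-Y)^{-t}$. Expanding in powers of $1/z$ gives (6). ∎

Directly from the definitions,
$$\Sigma(z)=q(z)-\mu,\qquad\text{where }q(z)=\frac{\mu(z-1+\mu)^{-\beta}}{B(z)}.\tag{7}$$
Expanding at infinity gives $\omega_0=\beta\mu(1-\mu)$ and $\omega_1=\omega_0(1+\beta)(1-2\mu)/2$. By (6),
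$$m_2=\frac{\omega_0}t,\qquad m_3=\frac{2\omega_1}{(t)_2},\qquad m_4-3m_2^2=\frac6{(t)_3}\left(\omega_2-\frac{t+1}t\,\omega_0^2\right).\tag{8}$$

### 2.2 The region of strict sub-Gaussianity

We prove Theorem 2. Like Marchal and Arbel (2017) for the symmetric Beta law, we compare each moment with its Gaussian counterpart. Here the comparison goes through continued fractions.

A Taylor expansion at $\lambda=0$ shows that strict sub-Gaussianity requires $m_3=0$ and $m_4\le3m_2^2$ (see also Arbel et al., 2020). By (8), the first condition forces $\mu=1/2$, which we now assume.

The recursion (6) is unchanged if $m_n$ and $\omega_j$ are replaced by $\hat m_n=2^nm_n$ and $\hat\omega_j=2^{j+2}\omega_j$. By (7),
$$\sum_{j\ge0}\hat\omega_jx^{j+1}=\frac{(1+x)^\beta-(1-x)^\beta}{(1+x)^\beta+(1-x)^\beta}
=\cfrac{\beta x}{1-\cfrac{b_1x^2}{1-\cfrac{b_2x^2}{1-\cdots}}},\qquad b_j=\frac{j^2-\beta^2}{4j^2-1}.\tag{9}$$
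The last equality is the classical expansion of $\tan\beta z$ in terms of $\tan z$, taken at $\tan z=ix$ (Abramowitz and Stegun, 1964, 4.3.95).

Put $\sigma^2=\beta/t=\hat m_2$ and $\tilde b_j=\sigma^2(t+j)$. Since $\hat\omega_2=\beta b_1$, (8) becomes
$$\hat m_4-3\hat m_2^2=\frac{6\beta}{(t)_3}(b_1-\tilde b_1).\tag{10}$$
So $b_1\le\tilde b_1$ is necessary, and this inequality is (4).

Conversely, assume $b_1\le\tilde b_1$. Write $b_j=\frac14+\frac{1/4-\beta^2}{4j^2-1}$. If $\beta<1/2$, then $b_j\le b_1\le\tilde b_1\le\tilde b_j$. If $\beta\ge1/2$, then $b_j\le1/4<\tilde b_j$. In both cases $0\le b_j\le\tilde b_j$ for all $j$.

Let $\tilde m_n$ be the moments of $\mathcal N(0,\sigma^2)$, and consider the formal series
$$F_a(x)=\sum_n\frac{(a)_n}{n!}\tilde m_nx^n=\sum_n\frac{(a)_{2n}}{n!}\left(\frac{\sigma^2x^2}2\right)^n.$$
Comparing coefficients gives
$$\sum_n\frac{(t)_n}{n!}\tilde m_{n+1}x^n=\beta xF_{t+1},\qquad F_{a+1}-F_a=\sigma^2(a+1)x^2F_{a+2}.$$
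The first relation says that $(\tilde m_n)$ satisfies (6) with coefficients $\tilde\omega_j$ given by $\sum_j\tilde\omega_jx^{j+1}=\beta xF_{t+1}/F_t$. The second can be written
$$\frac{F_{a+1}}{F_a}=\frac1{1-\sigma^2(a+1)x^2F_{a+2}/F_{a+1}}.$$
Iterating it shows that $\beta xF_{t+1}/F_t$ is the continued fraction (9) with $\tilde b_j$ in place of $b_j$.

The Taylor coefficients of that fraction are polynomials in the $b_j$ with nonnegative coefficients. Hence $0\le\hat\omega_j\le\tilde\omega_j$, and induction in (6) gives $0\le\hat m_n\le\tilde m_n$. The odd moments vanish, so $\mathbb E e^{2\lambda Y}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. This proves Theorem 2.

Finally, (4) holds for all $\theta$ exactly when $\alpha(2-\alpha)\le3(1-\alpha)$, which gives Corollary 1. ∎

### 2.3 The best constant

We first show that
$$C(\alpha)=C^*:=\sup_{0<\mu<q<1}\frac{(q-\mu)^2}{2D(\mu\|q)},\tag{11}$$
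and then evaluate this supremum.

#### 2.3.1 Connection with a Volterra equation and with the Rényi divergence

Let $M(\lambda)=\mathbb Ee^{\lambda Y}$ and $k(\lambda)=\int e^{\lambda x}\omega(dx)$. Termwise integration turns (6) into
$$\lambda^\theta M'(\lambda)=\int_0^\lambda k(\lambda-r)\,r^\theta M(r)\,dr,\qquad\lambda>0.\tag{12}$$
This equation takes the place of Kummer's equation in the Beta case. Its kernel is positive, so supersolutions will give upper bounds.

On $(1-\mu,\infty)$, the function $G$ decreases from $\infty$ to $0$, and $\Sigma$ decreases from $1-\mu$ to $0$. Let $z(s)$ be the inverse of $G$, and set
$$R(s)=\Sigma(z(s))=z(s)-\frac1s,\qquad J(s)=\int_0^sR(r)\,dr.$$
Thus $R$ is Voiculescu's $R$-transform of $X_{0,\mu}-\mu$.

Put $r_1=\mu/q$, $r_0=(1-\mu)/(1-q)$ and $H=qr_1^\rho+(1-q)r_0^\rho$. Then $D=\ln H/(\rho-1)$, and
$$\partial_qD=\frac{r_0^\rho-r_1^\rho}H,\qquad\partial_\mu D=-\frac{r_0^{\rho-1}-r_1^{\rho-1}}{\alpha H}.\tag{13}$$
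At $q=q(z)$, (7) gives $r_1^\rho=B^\rho(z-1+\mu)$, $r_0^\rho=B^\rho(z+\mu)$ and $H=B^\rho/G$. Therefore
$$\partial_qD(\mu\|q(z))=G(z),\qquad D(\mu\|q(z))=\frac1\alpha\ln A(z)-\ln(z-\Sigma(z)).\tag{14}$$
The first identity says that the derivative of $\varepsilon\mapsto D(\mu\|\mu+\varepsilon)$ is the inverse of the increasing function $R$. By Young's inequality and its equality case,
$$J(s)=\sup_{\mu\le q<1}\{s(q-\mu)-D(\mu\|q)\}\le C^*s^2/2.\tag{15}$$

#### 2.3.2 Proof that $C^*/(\theta+1)$ is a proxy variance

**Proposition 1.** *For all $\theta>-\alpha$ and $\lambda\ge0$,*
$$\ln M(\lambda)\le\frac{(\theta+2)^2}{\theta+1}\,J\!\left(\frac\lambda{\theta+2}\right).$$

*Proof.* Put $\ell=\theta+2$ and $\kappa=\ell/t$, so that $\kappa-1=\kappa/\ell=1/t$. Let $N(r)=\exp(\kappa\ell J(r/\ell))$. We show that $N$ is a supersolution of (12).

For $r>0$ and $x\in[-\mu,1-\mu]$, write
$$s=\frac r\ell,\qquad u=\frac1{z(s)-x},\qquad\gamma=\int u^2\,\omega(dx),\qquad f_x(r)=\kappa r^\theta N(r)\,u.$$
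Since $\int u\,\omega(dx)=R(s)$ and $N'=\kappa RN$,
$$\int f_x(r)\,\omega(dx)=r^\theta N'(r).\tag{16}$$
Differentiating $z-\Sigma(z)=1/s$ gives $z'(s)=-1/(s^2(1+\gamma))$. Also $-xu=1-(1/s+R)u$. Hence
$$f_x'-xf_x=\kappa r^\theta N\left[\Big(\frac\theta{\ell s}+\kappa R\Big)u+\frac{u^2}{\ell s^2(1+\gamma)}+1-\Big(\frac1s+R\Big)u\right]=r^\theta N\left(1+\frac{e_x(r)}t\right),\tag{17}$$
where
$$e_x(r)=1-\frac{2u}s+\frac{u^2}{s^2(1+\gamma)}+\kappa Ru.$$

We claim that
$$\int e^{hx}e_x(r)\,\omega(dx)\ge0\qquad\text{for all }h\ge0.\tag{18}$$
Let $U_1$ and $U_2$ be the means of $u$ and $u^2$ under the probability measure proportional to $e^{hx}\omega(dx)$. Then $U_1^2\le U_2$. Both $u$ and $e^{hx}$ are nondecreasing in $x$, so Chebyshev's association inequality under the probability measure $u\,\omega(dx)/R$ gives $\gamma U_1\le RU_2$. Minimizing a quadratic in $1/s$ and then using these two inequalities,
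$$\frac{U_2}{s^2(1+\gamma)}-\frac{2U_1}s\ge-(1+\gamma)\frac{U_1^2}{U_2}\ge-1-RU_1.$$
The mean of $e_x(r)$ is therefore at least $(\kappa-1)RU_1\ge0$, which proves (18).

As $r\to0$, we have $u/s\to1$ uniformly in $x$. So $e_x(r)$ stays bounded and $f_x(r)=O(r^t)\to0$. Solving (17) gives
$$f_x(\lambda)=\int_0^\lambda e^{(\lambda-r)x}\,r^\theta N(r)\left(1+\frac{e_x(r)}t\right)dr.$$
Integrate against $\omega$, and use (16) and (18) with $h=\lambda-r$:
$$\lambda^\theta N'(\lambda)\ge\int_0^\lambda k(\lambda-r)\,r^\theta N(r)\,dr.$$
Subtract this from (12). On any interval $(0,L]$ we get
$$(M-N)'(\lambda)\le K\max_{[0,\lambda]}(M-N),\qquad K=\frac Lt\max_{[0,L]}k.$$
Since $M(0)=N(0)$, Gronwall's lemma applied to the running maximum gives $M\le N$. ∎

With (15), this gives $\ln M(\lambda)\le C^*\lambda^2/(2t)$ for $\lambda\ge0$. Replacing $\mu$ by $1-\mu$ covers $\lambda\le0$. Thus $C(\alpha)\le C^*$.

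#### 2.3.3 Proof of the lower bound

**Proposition 2.** *For $0<\varepsilon<1-\mu$,*
$$\liminf_{\theta\to\infty}\frac1\theta\ln\mathbb P(Y>\varepsilon)\ge-D(\mu\|\mu+\varepsilon).$$

*Proof.* Take $\varepsilon<\varepsilon'<\varepsilon''<1-\mu$, and choose $z$ with $\Sigma(z)=\varepsilon'$. Let $\mathbb Q$ have density $A^{\theta/\alpha}(z-Y)^{-\theta}$ with respect to $\mathbb P$. By (5) and its derivative in $z$,
$$\mathbb E_{\mathbb Q}\frac1{z-Y}=G,\qquad\mathbb E_{\mathbb Q}\frac1{(z-Y)^2}=\frac{\theta G^2-G'}{\theta+1}\longrightarrow G^2.$$
So $Y\to z-1/G=\varepsilon'$ in $\mathbb Q$-probability. Now
$$\mathbb P(Y>\varepsilon)\ge A^{-\theta/\alpha}(z-\varepsilon'')^\theta\,\mathbb Q(\varepsilon<Y<\varepsilon''),$$
and the last factor tends to $1$. Take logarithms, divide by $\theta$ and let $\theta\to\infty$. Then let $\varepsilon''\downarrow\varepsilon'$, apply (14), and let $\varepsilon'\downarrow\varepsilon$. ∎

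Since $\mathbb P(Y>\varepsilon)\le\exp(-\varepsilon^2/(2\sigma^2_{\rm opt}))$, it follows that
$$\liminf_{\theta\to\infty}(\theta+1)\,\sigma^2_{\rm opt}(X_{\theta,\mu})\ge\frac{\varepsilon^2}{2D(\mu\|\mu+\varepsilon)}.$$
This completes the proof of (11).

#### 2.3.4 Proof of Theorem 1

The divergence extends continuously to $\mu=0$, with $D(0\|q)=-\ln(1-q)$. Hence
$$C(\alpha)=\sup_{0<\varepsilon<1}\frac{\varepsilon^2}{2\Delta(\varepsilon)},\qquad\Delta(\varepsilon)=\min_{0\le\mu<1-\varepsilon}D(\mu\|\mu+\varepsilon).$$
The minimum exists because $D\to\infty$ as $\mu\uparrow1-\varepsilon$. We parametrize the minimizers by hyperbolic functions, as Fedotov et al. (2003) did for $\rho=1$. Until the last step, we assume $\alpha<1/2$.

**Step 1: the critical points.** For $0<\mu<q<1$, write $r_0=we^{\beta\tau}$ and $r_1=we^{-\beta\tau}$ with $\tau>0$. By (13),
$$(\partial_\mu+\partial_q)D=\frac{2w^{\rho-1}}H\left(w\sinh\tau-\frac{\sinh\alpha\tau}\alpha\right).$$
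This vanishes exactly when $w=w_\tau$. Solving for $\mu$ and $q$ then gives (2). Conversely, each $\tau>0$ gives a pair with $0<\mu_\tau<q_\tau<1$. Indeed, $w_\tau<1$ by convexity of $\sinh$, and by concavity of $1-e^{-x}$,
$$w_\tau e^{\beta\tau}=\frac{1-e^{-2\alpha\tau}}{\alpha(1-e^{-2\tau})}>1.$$
This formula also shows that $(\mu_\tau,q_\tau)\to(0,\beta)$ as $\tau\to\infty$.

Put $\mathsf c=\cosh\beta\tau$, $\mathsf s=\sinh\beta\tau$, $w=w_\tau$, and
$$x=2q_\tau-1=\frac{\mathsf c-1/w}{\mathsf s},\qquad y=1-2\mu_\tau=\frac{\mathsf c-w}{\mathsf s}>0.$$
Then $\mathsf s-\mathsf cx=y/w$, $\ \mathsf s-\mathsf cy=wx$ and $1-y^2=w^2(1-x^2)$. The addition formulas give $\mathsf s\coth\alpha\tau=1/(\alpha w)-\mathsf c$ and $\mathsf s\coth\tau=\mathsf c-\alpha w$. Differentiating in $\tau$, we obtain
$$\frac{w'}w=-(x+\alpha y),\qquad x'=\frac{(1-2\alpha)y-x}{w\,\mathsf s},\qquad y'=\frac{w\,((2-\alpha)x+\alpha y)}{\mathsf s}.\tag{19}$$

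As $\tau\to0$, $x\sim(1-2\alpha)\tau/3$ and $y\sim(2-\alpha)\tau/3$. So the curve starts in the sector $0<x<(1-2\alpha)y$. It cannot leave it: on $x=0$ we have $x'>0$, and on $x=(1-2\alpha)y$ we have $x'=0<y'$. Consequently $x',y'>0>w'$, and $q_\tau-\mu_\tau=(x+y)/2$ increases from $0$ to $\beta$.

Thus $\mu\mapsto D(\mu\|\mu+\varepsilon)$ has one interior critical point if $\varepsilon<\beta$, and none otherwise. By (13), its derivative at $\mu=0$ has the sign of $\varepsilon-\beta$. The minimizer is therefore the critical point if $\varepsilon<\beta$, and $\mu=0$ if $\varepsilon\ge\beta$.

Formula (13) also gives the identity
$$q(1-q)\,\partial_qD+\alpha\mu(1-\mu)\,\partial_\mu D=q-\mu.$$
At a critical point, $\Delta'=\partial_qD=-\partial_\mu D$. Therefore
$$v(\varepsilon):=\frac\varepsilon{\Delta'(\varepsilon)}=\begin{cases}q_\tau(1-q_\tau)-\alpha\mu_\tau(1-\mu_\tau)=\dfrac{\beta-x^2+\alpha y^2}4,&\varepsilon=q_\tau-\mu_\tau<\beta,\\[2mm]\varepsilon(1-\varepsilon),&\varepsilon\ge\beta.\end{cases}\tag{20}$$
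Both $\Delta$ and $v$ are continuous at $\beta$, and $v(0+)=\beta/4$.

**Step 2: the variations of $v$.** Put $\phi=x/y\in(0,1-2\alpha)$ and $p=dx/dy$. By (19),
$$p=\frac{g(\phi)}{w^2},\qquad g(\phi)=\frac{1-2\alpha-\phi}{(2-\alpha)\phi+\alpha}.$$
The function $g$ is positive and decreasing on this interval, and it fixes $\phi_0=(1-2\alpha)/(2-\alpha)$. Both $\phi$ and $p$ tend to $\phi_0$ as $\tau\to0$.

We first show that $p\ge\phi$. Otherwise, take a maximal interval of $\tau$ on which $p<\phi$. At its left end, $p-\phi\to0$. On the interval, $\phi$ decreases because $y\,d\phi/dy=p-\phi$, and so $p=g(\phi)/w^2$ increases. Then $p-\phi>0$ there, a contradiction.

It follows that $\phi$ is nondecreasing, and that $g(\phi)\le\phi_0\le\phi\le p$.

We next show that $\phi p$ is strictly increasing. Using $w^{-2}=(1-x^2)/(1-y^2)$,
$$y\frac d{dy}\ln(\phi p)=(p-\phi)\left(\frac1\phi+\frac{g'}g\right)+\frac{2y^2(1-\phi g)}{1-y^2}.\tag{21}$$
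Since $(2-\alpha)\phi+\alpha\ge(2-\alpha)\phi_0+\alpha=\beta$,
$$\frac1\phi+\frac{g'}g=\frac1\phi-\frac{2-\alpha}{(2-\alpha)\phi+\alpha}-\frac1{1-2\alpha-\phi}\ge-\frac1{1-2\alpha-\phi}\ge-\frac1{\beta g}.$$
Since $g\le\phi$,
$$\frac{y^2(1-\phi g)}{1-y^2}\ge\frac{y^2-x^2}{1-y^2}=\frac1{w^2}-1=\frac{p-g}g.$$
As $0\le p-\phi\le p-g$, the right side of (21) is at least $(2-1/\beta)(p-g)/g$. This is positive because $\beta>1/2$ and $w<1$.

By (20), $dv/dy=y(\alpha-\phi p)/2$ for $\varepsilon<\beta$, and $v$ is strictly decreasing on $[\beta,1)$. Moreover,
$$\phi_0^2-\alpha=\frac{(1-\alpha)(1-7\alpha+\alpha^2)}{(2-\alpha)^2}.$$
So if $\alpha\le\alpha_1$, then $v$ is strictly decreasing on $(0,1)$. If $\alpha>\alpha_1$, then $v$ strictly increases and then strictly decreases.

**Step 3: the supremum.** The ratio $\varepsilon^2/(2\Delta)$ tends to $\beta/4$ at $0$. Its derivative has the sign of $E=2\Delta-\varepsilon^2/v$. The function $E$ is continuous and satisfies
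$$E(0+)=0,\qquad E(1-)=-\infty,\qquad E'=\varepsilon^2v'/v^2\quad(\varepsilon\ne\beta).$$
If $\alpha\le\alpha_1$, then $E<0$, so $C(\alpha)=\beta/4$.

If $\alpha>\alpha_1$, then $E$ has a unique zero $\varepsilon^*$, where it passes from positive to negative. Hence $C(\alpha)=v(\varepsilon^*)>\beta/4$. Since $E(\beta)=-(1-\alpha+2\alpha\ln\alpha)/\alpha$, we have $\varepsilon^*\ge\beta$ exactly when $\alpha\ge\alpha_2$.

- If $\alpha\ge\alpha_2$, the equation $E(\varepsilon^*)=0$ reads $-2\ln(1-\varepsilon^*)=\varepsilon^*/(1-\varepsilon^*)$. So $\varepsilon^*=1-\alpha_2$ and $C(\alpha)=C_\infty$.
- If $\alpha<\alpha_2$, then $\varepsilon^*<\beta$, and $E=0$ is equation (3). At $\varepsilon=1-\alpha_2<\beta$, Step 1 gives $\Delta(\varepsilon)<-\ln(1-\varepsilon)$. Hence $C(\alpha)>C_\infty$.

**Step 4: the case $\alpha\ge1/2$.** By the power mean inequality, $D$ is nondecreasing in $\rho$. So (11) gives $C(\alpha)\le C(\alpha_2)=C_\infty$. Taking $q=1-\alpha_2$ and $\mu\to0$ gives the reverse inequality, and clearly $C_\infty>(1-\alpha)/4$. This proves Theorem 1. ∎

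## 3 Relations to other distributions and inequalities

### 3.1 Means of bounded functions

**Corollary 2.** *Let $f$ be measurable with values in $[0,1]$. Then $\tilde Pf=\int f\,d\tilde P$ has proxy variance $C(\alpha)/(\theta+1)$, and for $\varepsilon>0$,*
$$\mathbb P(\tilde Pf-P_0f>\varepsilon)\le\exp\left(-\frac{(\theta+1)\varepsilon^2}{2C(\alpha)}\right).$$
*No smaller constant than $C(\alpha)$ is valid for all $f$, $\varepsilon$ and $\theta$, even if a fixed factor is allowed in front of the exponential.*

*Proof.* Let $\mu=P_0f$, which we may assume lies in $(0,1)$. By convexity, $\mathbb Ee^{sf(Z_j)}\le\mathbb Ee^{s\xi_j}$ for all real $s$. Conditioning on the weights gives $\mathbb Ee^{\lambda\tilde Pf}\le\mathbb Ee^{\lambda X_{\theta,\mu}}$, and both bounds follow. The last statement follows from (11) and Proposition 2, with $f$ an indicator. ∎

### 3.2 Counterexamples at fixed concentration and occupation times

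The lower bound in Theorem 1 uses large $\theta$. The failure of the symmetric variance as a common proxy variance can also be seen at explicit parameters.

**Proposition 3.** *Suppose that*
$$3\alpha(2-\alpha)+2(2-\alpha)^2\,\frac{\theta+3}{\theta+2}>9(1-\alpha)\,\frac{\theta+2}{\theta+1}.\tag{22}$$
*Then $\sigma^2_{\rm opt}(X_{\theta,\mu})>\frac{1-\alpha}{4(\theta+1)}$ for all $\mu\neq1/2$ sufficiently close to $1/2$.*

*Proof.* Define $\lambda$ by $1-2\mu=(1+\beta)\lambda/(3(t+1))$. The cumulants of $Y$ are polynomials in $\mu$. Since $|Y|\le1$, the remainder in the cumulant expansion is uniform in $\mu$. By (8) and (10),
$$\ln\mathbb Ee^{2\lambda Y}-\frac{\beta\lambda^2}{2t}=\frac{\beta\lambda^4}{4(t)_3}\left(\frac{2(1+\beta)^2(t+2)}{9(t+1)}+b_1-\tilde b_1\right)+O(|\lambda|^5).$$
The bracket is positive exactly under (22). ∎

As $\theta\to\infty$, (22) reduces to $\alpha>\alpha_1$. For $\alpha=1/2$, it holds for every $\theta>0$.

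For example, when $\alpha=\theta=1/2$, the variable $X_{\theta,\mu}$ is the time spent above zero by a skew Brownian bridge whose excursions are positive with probability $\mu$ (James et al., 2008, Section 2.1). At $\mu=1/2$ it is uniform, with $\sigma^2_{\rm opt}=1/12$. A small skew lowers its variance but raises its optimal proxy variance.

For a fixed pair $(\alpha,\theta)$ with $\alpha>\alpha_1$, we have not decided whether the symmetric variance is a proxy variance for all $\mu$ whenever (22) fails.

### 3.3 Pinsker's inequality for Rényi divergences

**Corollary 3.** *For $1<\rho<\infty$, the largest $K_\rho$ such that $D_\rho(P\|Q)\ge K_\rho\|P-Q\|^2_{\rm TV}$ for all probability measures $P$ and $Q$ is*
$$K_\rho=\frac1{2C(1-1/\rho)}.$$
*In particular, for $\rho>1$, inequality (1) holds if and only if $\rho\le(5+3\sqrt5)/10$. For all $\rho\ge1/(1-\alpha_2)=1.3979\ldots$, we have $K_\rho=1/(2C_\infty)=2.4554\ldots$.*

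*Proof.* Apply the data processing inequality for $D_\rho$ (van Erven and Harremoës, 2014) to the indicator of a set that attains the total variation distance. This reduces the problem to two-point spaces, where it is (11). The values follow from Theorem 1 and the identity $1/(1-\alpha_1)=(5+3\sqrt5)/10$. ∎
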